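\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\word}[1]{\langle #1\rangle}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\A}{\textit{Act}}
\newcommand{\Prop}{\textit{Prop}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\pone}{\texttt{I}}
\newcommand{\ptwo}{\texttt{I\!I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{The Complexity of Minimising Concurrent Games modulo Probabilistic~Alternating~Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Probabilistic alternating simulation (PA-simulation) allows a concurrent probabilistic game to be replaced by a smaller one. We determine the complexity of doing so optimally. Given a two-player game and a bound $K$, deciding whether some PA-simulation equivalent game with real probabilities has at most $K$ transitions is complete for the existential-universal theory of the reals. The same holds for game bisimilarity, the equivalence induced by the quantitative $\mu$-calculus. If the smaller game must have rational probabilities, the problem is at least as hard as Hilbert's tenth problem over $\Rat$. We also classify the complexity of PA-simulation itself. With two players it is complete for the universal theory of the reals, and we give a counterexample to the published polynomial-time algorithm. When one player faces two opponents who randomise independently, it is complete for the fourth level of the real polynomial hierarchy.
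\end{abstract}

\section{Introduction}
\label{sec:intro}

A main purpose of behavioural relations in verification is to let us work with a smaller model. For Kripke structures this goal is fully achieved. Every structure has a unique smallest simulation equivalent structure, which can be found in polynomial time~\cite{BG03}. Probabilistic automata can likewise be minimised in polynomial time modulo strong probabilistic bisimulation~\cite{EHSTZ13}. In both cases one merges equivalent states and removes redundant transitions, so minimisation costs little more than deciding the relation.

A system that interacts with its environment is better modelled as a game. In a probabilistic game structure (PGS) two players choose their actions simultaneously, possibly at random, and each pair of actions determines a distribution on next states. Zhang and Pang defined probabilistic alternating simulation (PA-simulation) for this model~\cite{ZP10}. With minimisation and abstraction as their motivation, they then proposed a polynomial-time algorithm for it~\cite{ZP12}. In this paper we ask how hard it is to find a smallest game equivalent to a given one. The size of a game is its number of transitions, one for each state and joint action. Games are given explicitly, and the set of propositions is part of the input.

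Our main result (Theorem~\ref{thm:min}) is that deciding whether there is an equivalent two-player game of size at most $K$, with real probabilities allowed, is $\exists\forall\Real$-complete. This holds for PA-simulation equivalence, for PA-bisimilarity, and for the coarser game simulation equivalence and game bisimilarity of~\cite{dAMRS08}. The lower bound holds for \emph{every} equivalence that contains PA-bisimilarity and preserves the initial label and the values of one-step games. We also show (Theorem~\ref{thm:arith}) that smallest games need not be unique, that they may require any prescribed real algebraic number, and that Hilbert's tenth problem over $\Rat$ reduces to minimisation among games with rational probabilities. The undecidability of Hilbert's tenth problem over $\Rat$ has recently been announced~\cite{OAI26}. Given that result, which none of our proofs uses, no algorithm computes a smallest equivalent rational game.

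The source of the difficulty is that a game can be made smaller by giving a player \emph{more} options. His mixed actions form a polytope. We may replace it by a larger polytope with fewer vertices, provided that all new mixed actions are useless to him. The choice of the polytope is an existential quantifier, and uselessness is a universal one. Most of the work goes into showing that our games cannot be compressed to the required size in any other way.

We also determine the complexity of the relation itself. The algorithm of~\cite{ZP12} rests on a lemma that fails for concurrent games (Example~\ref{ex:pennies}). PA-simulation is in fact $\forall\Real$-complete for two players (Theorem~\ref{thm:check}), so the algorithm has no polynomial-time repair unless $\mathrm{P}=\mathrm{NP}$. For each fixed number of independently randomising players on either side, the problem is in $\mathrm{P}$ or complete for level one, two or four of the real polynomial hierarchy (Theorem~\ref{thm:many}).

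\paragraph{Related work.}
Alternating simulation for deterministic strategies is due to Alur et al.~\cite{AHKV98}. It is computable in polynomial time, as is strong probabilistic simulation for one player~\cite{ZHEJ08}. De Alfaro et al.~\cite{dAMRS08} introduce game simulation and game bisimulation as the kernels of metrics that characterise the quantitative $\mu$-calculus. Chatterjee et al.~\cite{CdAMR10} compute these kernels in polynomial time for turn-based games and in exponential time for concurrent games. Brice et al.~\cite{BHMST26} study reachability for teams that randomise independently. We know of no earlier work on the complexity of finding a smallest equivalent concurrent game.

A Boolean counterpart of our main result is the theorem of Umans~\cite{Uma01} that minimising DNF formulas is $\Sigma_2^p$-complete. Problems complete for the second level of the real hierarchy include the compact escape problem~\cite{DLNOW21} and the Hausdorff distance of semialgebraic sets~\cite{JKM24}, by results of Schaefer and \v{S}tefankovi\v{c}~\cite{SS24}, whose normal form is our starting point. Nested polytopes are a standard tool for nonnegative matrix factorisation. Vavasis~\cite{Vav09} combines planar gadgets to show that fitting a simplex between two polytopes is NP-hard. Shitov~\cite{Shi16} and Dobbins et al.~\cite{DHM19} prove $\exists\Real$-completeness and universality for factorisation and for nested polytopes, and Chistikov et al.~\cite{CKMSW16} use nested polytopes to show that covering labelled Markov chains can require irrational numbers. We borrow this geometric viewpoint. In our setting the outer set is no longer convex, which accounts for the second quantifier.

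\paragraph{Structure of the paper.}
Sect.~\ref{sec:prelim} introduces the games, the relations and the complexity classes. Sect.~\ref{sec:check} deals with deciding PA-simulation. In Sect.~\ref{sec:nested} we translate real sentences into a problem on nested polytopes, and in Sect.~\ref{sec:min} we reduce that problem to minimisation. Sect.~\ref{sec:many} treats more than two players, and Sect.~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

We write $\dist(S)$ for the set of probability distributions on a finite set $S$. For $x\in\Real^r$ let $|x|=\sum_ix_i$, and let $\dist_r=\set{x\in\Real^r\mid x\geq0,\ |x|=1}$. The all-ones vector is $\one$, and vectors are compared componentwise.

\begin{definition}
A probabilistic game structure $\G=\word{S,s_0,\L,\A,\delta}$ consists of a finite set $S$ of states, an initial state $s_0$, a labelling $\L:S\to2^{\Prop}$, a finite nonempty set $\A=\A_\pone\times\A_\ptwo$ of joint actions, and a transition function $\delta:S\times\A\to\dist(S)$. Its \emph{size} is $|S|\cdot|\A|$. It is \emph{rational} if all its probabilities are rational.
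\end{definition}

A \emph{mixed action} of a player is a distribution on his actions, and $\delta$ is extended bilinearly to $\delta(s,\pi,\sigma)$ for mixed actions $\pi$ of player \pone\ and $\sigma$ of player \ptwo. For $k:S\to\Real$, let $\val_s(k)=\max_\pi\min_\sigma\sum_u\delta(s,\pi,\sigma)(u)\,k(u)$. Given $\R\subseteq S\times S$, two distributions satisfy $\Delta\,\overline\R\,\Theta$ if they are the marginals of a distribution $w$ on $\R$, called a \emph{weight function}.

\begin{definition}\label{def:sim}
Let $\R\subseteq S\times S$ relate only states with equal labels.
\begin{itemize}
\item $\R$ is a \emph{PA-simulation} (for player \pone)~\cite{ZP10} if every $(s,t)\in\R$ satisfies
\begin{equation}\label{eq:step}
\forall\pi\ \exists\pi'\ \forall\sigma'\ \exists\sigma:\quad\delta(s,\pi,\sigma)\ \overline\R\ \delta(t,\pi',\sigma').
\end{equation}
\item $\R$ is a \emph{game simulation}~\cite{dAMRS08} if every $(s,t)\in\R$ satisfies $\val_s(k)\leq\val_t(k)$ for all $k$ such that $k(u)\leq k(u')$ whenever $u\,\R\,u'$.
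\end{itemize}
\end{definition}

We call the requirement on $(s,t)$ the \emph{step condition}. It is monotone in $\R$ in both cases. The largest PA-simulation is written $\sqsubseteq$. Duplicating an action affects neither condition, so we may use different action sets at different states. Two PGSs are compared through their initial states in their disjoint union.

Each kind of simulation gives two equivalences. \emph{Simulation equivalence} asks for a simulation in each direction, and \emph{bisimilarity} asks for one symmetric simulation. Game bisimilarity coincides with agreement on all formulas of the quantitative $\mu$-calculus~\cite{dAMRS08}. Every PA-simulation is a game simulation, as one sees by taking $\pi$ in Eq.~\ref{eq:step} optimal for $k$.

Call $\G$ and $\G'$ \emph{one-step equivalent} if their initial states have the same label and $\val_{s_0}(\kappa\circ\L)=\val_{s_0'}(\kappa\circ\L')$ for all $\kappa:2^\Prop\to\Real$. An equivalence on PGSs is \emph{intermediate} if it contains PA-bisimilarity and is contained in one-step equivalence. All four equivalences above are intermediate.

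\begin{definition}
The problem $\textsc{Min}(\approx)$ asks, given a rational PGS $\G$ and an integer $K$, whether there is a PGS $\G'\approx\G$ of size at most $K$. The problem $\textsc{Min}_\Rat(\approx)$ asks in addition that $\G'$ be rational.
\end{definition}

\subsection*{The Real Polynomial Hierarchy}

The class $\Sigma_\ell\Real$ consists of the problems that reduce in polynomial time to the truth of prenex sentences over the ordered field $\Real$ with $\ell$ quantifier blocks, the first one existential. Its complement class is $\Pi_\ell\Real$. We write $\exists\Real=\Sigma_1\Real$, $\forall\Real=\Pi_1\Real$ and $\exists\forall\Real=\Sigma_2\Real$. Each class contains the corresponding level of the ordinary polynomial hierarchy. Exponents in polynomials are written in unary.

For a fixed number of blocks, a formula of length $n$ is equivalent to a quantifier-free formula whose polynomials have degrees and coefficient lengths at most $2^{\mathrm{poly}(n)}$~\cite[Chap.~14]{BPR06}. Hence a positive number defined by such a formula is at least $2^{-2^t}$, with $t$ polynomial in $n$. We call this the \emph{gap bound}.

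Schaefer and \v{S}tefankovi\v{c}~\cite{SS24} show that quantifiers may be restricted to compact ranges. We include a proof of the form that we need, based on their idea of using an effective growth estimate.

\begin{lemma}\label{lem:normal}
For every fixed even $\ell\geq2$, it is $\Pi_\ell\Real$-hard to decide sentences
\[
\forall\xi_1\in[0,1]^n\ \exists\xi_2\in[0,1]^n\cdots\exists\xi_\ell\in[0,1]^n:\quad q_1=\dots=q_m=0
\]
in which the $q_j$ have degree at most two. With a single existential block the problem is $\exists\Real$-hard.
\end{lemma}
\begin{proof}
Start with a sentence whose last block $y$ is existential. We may assume that all other variables $x$ range over $[0,1]$. Indeed, we can quantify $a,b,c\in[0,1]$ in place of a real variable and move that variable to the last block, where it is defined as $(a-b)/c$, or as $0$ if $c=0$. By adding variables to the last block, we may also assume that the matrix is one equation $p(x,y)=0$ of degree at most four.

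A \emph{circuit} is built from variables and rational constants in $[0,1]$ by the gates $uv$, $(u+v)/2$ and $u\monus v=\max(u-v,0)$. A \emph{$j$-term} is a circuit preceded by $j$ alternating blocks $\min\max\cdots$ over unit cubes. It is continuous in its free variables. A term $h(x,c)$ \emph{represents} a formula $\varphi(x)$ if the set $\set{c\in(0,1]\mid h(x,c)=0}$ is downward closed in $(0,1]$ and is nonempty exactly when $\varphi(x)$ holds.

The formula $\exists y:p(x,y)=0$ is represented by a $1$-term, namely the minimum over $a,b$ of a small constant times the absolute value of the polynomial $c^4p(x,(a-b)/c)$. Suppose that the $j$-term $h(x,x',c)$ represents $\varphi(x,x')$. Fix $x,x'$ such that $\varphi$ fails, so that $h>0$ for $c\in(0,1]$. By quantifier elimination, the graph of $c\mapsto h$ lies, for small $c>0$, in the zero set of a nonzero polynomial $F(c,h)$ of degree at most $M=2^{\mathrm{poly}}$, where $M$ does not depend on $x,x'$. After dividing by a power of $h$ we have $F(c,0)\not\equiv0$. Since $F(c,0)=F(c,0)-F(c,h)=O(h)$, we get $h=\Omega(c^M)$ as $c\to0$. Thus $h\geq c'c^M$ on $[0,1]$ for some $c'\in(0,1]$. Conversely, this inequality implies that $\varphi$ fails. So $\exists x':\neg\varphi(x,x')$ is represented by
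\[
h'(x,c')=\min_{x'}\max_c\,\bigl(c'c^M\monus h(x,x',c)\bigr).
\]
This is a $(j+1)$-term of polynomial size, since $c^M$ is obtained by repeated squaring and $\monus$ is nonincreasing in its second argument.

For even $\ell$, we obtain an $\ell$-term $h(c)$ that represents the negation of the sentence. Applying the gap bound twice gives constants $c_0,c_1$ of the form $2^{-2^t}$ such that the sentence holds iff $h(c_0)>0$ iff $h(c_0)\geq c_1$. The last condition reads $\forall\exists\cdots\exists:c_1\monus C=0$ for a circuit $C$. Compute $c_0,c_1$ by repeated squaring and add a variable for each gate to the last block. The gate $w=u\monus v$ is described by $w-w'=u-v$ and $ww'=0$ with $w,w'\in[0,1]$. For a single block, the sentence holds iff $h(c_0)=0$, and we finish in the same way. \qed
\end{proof}

A \emph{box sentence} is a sentence
\begin{equation}\label{eq:box}
\exists\theta\in[\tfrac13,\tfrac23]^n\ \forall z\in[0,1]^m:\quad\textstyle\bigwedge_jf_j(\theta,z)\geq0,
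\end{equation}
where $n\geq1$, $m\geq0$ and the $f_j$ are rational polynomials given as sums of monomials. A \emph{witness} is a value of $\theta$ that makes it true.

\begin{lemma}\label{lem:box}
Deciding box sentences is $\exists\forall\Real$-hard.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:normal} and compactness, it is $\exists\forall\Real$-hard to decide whether $\max_\xi\min_z\sum_jq_j(\xi,z)^2$ is positive. If it is, then it is at least $2^{-2^t}$ by the gap bound. Add existential variables $e_0,\dots,e_t\in[0,1]$ and require $e_0\geq\frac12$, $e_{i+1}\geq e_i^2$ and $\sum_jq_j^2\geq e_t$. Then rescale the existential variables. \qed
\end{proof}

\section{Deciding PA-Simulation}
\label{sec:check}

The algorithm of~\cite{ZP12} restricts both universal quantifiers of Eq.~\ref{eq:step} to deterministic actions, and solves what remains by linear programming. The restriction of $\sigma'$ is sound. The restriction of $\pi$ (Lemma~8 in the arXiv version) is not, because the response $\sigma$ may depend on the distribution $\pi$ but not on the action drawn from it.

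\begin{example}\label{ex:pennies}
Let $u,u'$ be absorbing states with different labels, and let $\L(s)=\L(t)$. Both players have actions $0$ and $1$. From $s$ the game moves to $u$ if the actions agree and to $u'$ otherwise. From $t$ it always moves to $u'$. Against either deterministic action at $s$, player \ptwo\ can force $u'$, so the restricted test accepts $(s,t)$. But the uniform action at $s$ reaches $u$ with probability $\frac12$ against every $\sigma$. Hence $s\not\sqsubseteq t$.
\end{example}

The linear program of~\cite{ZP12} remains correct for each fixed mixed action $\pi$, and this gives an upper bound.

\begin{lemma}\label{lem:upper}
Given the sets of states, actions and propositions, one can write in polynomial time a universal formula, with the probabilities and labels as free variables, that expresses $s\sqsubseteq t$. The same holds for the largest game simulation and for both bisimilarities.
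\end{lemma}
\begin{proof}
Encode labels and relations by variables with values $0$ and $1$. By monotonicity, $(s,t)$ lies outside the largest simulation iff there is a chain $\R_0\supseteq\dots\supseteq\R_{|S|^2}$ such that $\R_0$ is equality of labels, each pair in $\R_i\setminus\R_{i+1}$ violates the step condition for $\R_i$, and $(s,t)\notin\R_{|S|^2}$. For bisimilarity, a pair may also be removed when its converse violates the condition. So it suffices to express a violation by an existential formula.

Fix $\pi$ in Eq.~\ref{eq:step}. The rest of the condition holds iff there are $\pi'$ and, for each $b\in\A_\ptwo$, a mixed action $\sigma_b$ and a weight function $w_b$ showing $\delta(s,\pi,\sigma_b)\,\overline\R\,\delta(t,\pi',b)$. Indeed, $\sigma'$ is then answered by $\sum_b\sigma'(b)\sigma_b$ with weight function $\sum_b\sigma'(b)w_b$. This system is linear in $\pi'$, $\sigma_b$ and $w_b$. A violation is therefore certified by $\pi$ and a vector of Farkas multipliers~\cite{Sch86}. For game simulation it is certified by $k$, a mixed action of player \pone\ at $s$ and a mixed action of player \ptwo\ at $t$. \qed
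\end{proof}

The next lemma is the basis of our two-player lower bounds. A set is \emph{basic} if it has the form $\set{x\in\dist_r\mid p_1(x)\geq0,\dots,p_m(x)\geq0}$, where each $p_j$ is given as a rational linear combination of products of linear forms with nonnegative rational coefficients. Monomials are examples of such products.

\begin{lemma}\label{lem:cert}
Given a nonempty list of basic sets with union $Z\subseteq\dist_r$, one can compute in polynomial time rational linear maps $C_1,\dots,C_c:\Real^r\to\Real^d$ such that, for all $x\in\dist_r$,
\begin{equation}\label{eq:cert}
0\in\conv\set{C_1x,\dots,C_cx}\quad\mbox{iff}\quad x\in Z.
\end{equation}
\end{lemma}
\begin{proof}
For one basic set we write a homogeneous linear system in unknowns $y$, starting with an unknown $y_0$. For each product $\lambda_1\cdots\lambda_h$, introduce fresh unknowns $y_1,\dots,y_h$ and the equations $y_i=\lambda_i(x)\,y_{i-1}$. For each $p_j$, introduce an unknown and equate it to the corresponding combination of the last unknowns of its products. The solutions form a line parametrised by $y_0$. For $y_0=1$ the unknowns of the products are nonnegative, and the unknown of $p_j$ equals $p_j(x)$. So there is a nonzero nonnegative solution iff $x$ lies in the basic set.

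For a union, put the systems side by side on disjoint unknowns. The result has a nonzero nonnegative solution iff one of its parts does. All coefficients are affine in $x$, and we make them linear using $|x|=1$. Let $C_bx$ be the $b$th column of the coefficient matrix. \qed
\end{proof}

Any finite family of rational vectors in $\Real^d$ can be mapped, by one injective rational affine map, to distributions on $d+1$ absorbing states with distinct labels. We may therefore describe a state by giving an \emph{outcome} vector for each joint action. For two such states with the same label, $s\sqsubseteq t$ is Eq.~\ref{eq:step} with $\overline\R$ read as equality of expected outcomes.

\begin{theorem}\label{thm:check}
Deciding $s\sqsubseteq t$ in a rational two-player PGS is $\forall\Real$-complete.
\end{theorem}
\begin{proof}
Membership follows from Lemma~\ref{lem:upper}. For hardness, take a system of equations $q_j(\xi)=0$ over $[0,1]^n$ as in Lemma~\ref{lem:normal}, and put $q=\sum_jq_j^2$. By the gap bound, the minimum of $q$ is either $0$ or at least $2^{-2^h}$, with $h$ polynomial. Let $r=n+h+2$. For $x\in\dist_r$, name the first $r-1$ coordinates of $(r-1)x$ as $\xi_1,\dots,\xi_n,e_0,\dots,e_h$. Let $Z$ be the set where at least one of the inequalities
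\[
\xi_i\geq1,\qquad e_0\geq\tfrac12,\qquad e_{i+1}\geq e_i^2,\qquad q(\xi)\geq e_h
\]
holds. If the system has no solution, then $Z=\dist_r$. If it has one, choose positive $e_i$ that violate the second and third kinds of inequality, and choose $\xi\in[0,1)^n$ close enough to the solution. This gives a point outside $Z$.

At $s$, let the joint action $(a,b)$ have as its outcome the image under $C_b$ of the $a$th unit vector. At $t$, let all outcomes be $0$. By Eq.~\ref{eq:cert}, $s\sqsubseteq t$ iff $Z=\dist_r$. \qed
\end{proof}

\section{Encoding Sentences by Nested Polytopes}
\label{sec:nested}

Let $A\subseteq\dist_r$ be a polytope of dimension $r-1$, and let $O\subseteq\dist_r$ be a basic set. We call $Q\subseteq\dist_r$ \emph{feasible} if it is the convex hull of $r$ points, $A\subseteq Q$, and $Q\setminus A\subseteq O$. Our gadget for a real variable is a square in the corner of a triangle. The smaller triangles that still contain the square trade the length of one side against the length of another.

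\begin{lemma}\label{lem:nested}
From a box sentence one can compute in polynomial time a number $r\geq6$, a rational polytope $A\subseteq\dist_r$ of dimension $r-1$, given by both its vertices and its facets, and a basic set $O$, with the following properties.
\begin{enumerate}
\item For every witness $\theta$ there is a feasible $Q$ whose vertices have coordinates in $\Rat(\theta)$, one of these coordinates being $1/(3\theta_1)$.
\item For every feasible $Q$ there is a witness whose entries lie in the field generated by the coordinates of the vertices of $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rewrite each nonconstant monomial of $f_j$ that has a negative coefficient by the identity $-\xi_1\cdots\xi_h=-1+\sum_i\xi_1\cdots\xi_{i-1}(1-\xi_i)$. This gives
\[
f_j(\theta,z)=F_j(\theta,\one-\theta,z,\one-z),
\]
where all coefficients of $F_j$ except the constant one are nonnegative. Thus $F_j$ is nondecreasing in each argument on the nonnegative orthant.

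Let $r=6n+2m$. The coordinates of $x\in\dist_r$ form $2n$ triples $(x_{i0},x_{i1},x_{i2})$ and $m$ pairs $(\hat x_{l0},\hat x_{l1})$. Put $\lambda_i=x_{i0}+x_{i1}+x_{i2}$ and
\[
A=\set{x\in\dist_r\mid 3x_{i1}\leq\lambda_i\mbox{ and }3x_{i2}\leq\lambda_i\mbox{ for }1\leq i\leq2n}.
\]
Each triple spans a triangular face of $\dist_r$. In the coordinates $(x_{i1},x_{i2})$, this face meets $A$ in the square $[0,\frac13]^2$. Each pair spans an edge of $\dist_r$ that lies in $A$. The polytope $A$ is the convex hull of these squares and edges, so it has $8n+2m$ vertices and dimension $r-1$. Define
\[
\alpha_i(x)=\frac{\lambda_i}{3x_{i1}},\qquad\beta_i(x)=\frac{\lambda_i}{3x_{i2}},\qquad z_l(x)=\frac{\hat x_{l1}}{\hat x_{l0}+\hat x_{l1}}.
\]
The set $O$ is given by the inequalities
\begin{gather}
\beta_i(x)+\beta_{n+i}(x)\geq1\qquad(1\leq i\leq n),\label{eq:link}\\
F_j\bigl(\alpha_1(x),\dots,\alpha_{2n}(x),z(x),\one-z(x)\bigr)\geq0\qquad\mbox{(all $j$)},\label{eq:test}
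\end{gather}
each multiplied by sufficiently high powers of the denominators that occur in it. This is a basic set of polynomial size.

For~(1), let $\theta$ be a witness and put $\theta_{n+i}=1-\theta_i$. In the $i$th triangular face take the triangle with vertices $(0,0)$, $(\frac1{3\theta_i},0)$ and $(0,\frac1{3(1-\theta_i)})$. It contains the square. Let $Q$ be the convex hull of these $2n$ triangles and the $m$ edges. A point $x$ in the relative interior of $Q$ has positive coordinates, and satisfies $\alpha_i(x)\geq\theta_i$ and $\beta_i(x)\geq1-\theta_i$ for all $i\leq2n$. So Eq.~\ref{eq:link} holds at $x$, and Eq.~\ref{eq:test} holds by monotonicity. Since $O$ is closed, $Q\subseteq O$.

For~(2), let $Q$ be feasible. The intersection of $Q$ with a face of $\dist_r$ is the convex hull of the vertices of $Q$ in that face. So $Q$ has at least three vertices in each of our triangular faces and at least two in each of our edges. These faces are disjoint, so the counts are exact. The triangle in the $i$th face contains $(0,0)$, $(\frac13,0)$ and $(0,\frac13)$. Its vertices are therefore $(0,0)$, $(\frac1{3\theta_i},0)$ and $(0,\frac1{3\eta_i})$, for some $\theta_i,\eta_i\geq\frac13$. As it contains $(\frac13,\frac13)$, we have $\theta_i+\eta_i\leq1$. In particular $\theta_i,\eta_i\leq\frac23$, so the second and third vertices are outside the square.

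The midpoint of the third vertices of triangles $i$ and $n+i$ lies in $Q\setminus A$. There Eq.~\ref{eq:link} gives $\eta_i+\eta_{n+i}\geq1$, and hence $\theta_{n+i}\leq1-\theta_i$. Now let $z\in[0,1]^m$. Take the average of the second vertices of all triangles and the points $(1-z_l,z_l)$ of all edges. It also lies in $Q\setminus A$, and Eq.~\ref{eq:test} gives $F_j(\theta_1,\dots,\theta_{2n},z,\one-z)\geq0$. By monotonicity, $(\theta_1,\dots,\theta_n)$ is a witness. \qed
\end{proof}

\section{Minimising Probabilistic Game Structures}
\label{sec:min}

Fix a box sentence, and let $r$, $A$ and $O$ be as in Lemma~\ref{lem:nested}. Write $A^\circ$ for the relative interior of $A$. The set $Z=O\setminus A^\circ$ is a union of basic sets, one for each facet of $A$, and we apply Lemma~\ref{lem:cert} to it. We then replace each resulting map $C$ by the two maps $x\mapsto(Cx,x)$ and $x\mapsto(Cx,-x)$, where $\pm x$ occupies $r$ new coordinates used by this pair only. This preserves Eq.~\ref{eq:cert}. Call the new maps $C_1,\dots,C_c$, and call the $d$ coordinates of their common target space the \emph{certificate coordinates}.

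Let $N=(r+1)c+1$. We add $N$ blocks of $r$ further coordinates, called \emph{tags}. For $j\leq N$, the map $T_j$ copies $x$ into the $j$th block and is zero elsewhere. The maps $C_b$ are zero on the tags. All $N+c$ maps are injective.

For a polytope $Q\subseteq\dist_r$ we define a PGS $\G_Q$ as follows.
\begin{itemize}
\item The set $S$ consists of $s_0$, an absorbing state for each coordinate, and an absorbing state $\bot$. All states have distinct labels.
\item The actions of player \pone\ (\emph{rows}) are the vertices of $Q$ and the vector $0$.
\item The actions of player \ptwo\ (\emph{columns}) are $T_1,\dots,T_N,C_1,\dots,C_c$.
\item For a row $a$, a column $W$ and a coordinate $u$, we let $\delta(s_0,a,W)(u)=\rho_u+\varepsilon(Wa)_u$. The remaining probability goes to $\bot$.
\end{itemize}
Here $\rho_u=0$ on tags and $\rho_u=\frac1{2d}$ on certificate coordinates. The rational $\varepsilon>0$ is chosen so that $\varepsilon\|Wx\|_1\leq\frac1{2d}$ for all columns $W$ and all $x\in\dist_r$. A mixed action of player \pone\ acts through its mean $x\in\conv(Q\cup\set0)$, and its outcome against $W$ is $Wx$.

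The instance of the minimisation problem is
\[
\G=\G_A,\qquad K=|S|\,(r+1)(N+c).
\]
It is rational and can be computed in polynomial time. One direction of the reduction is short.

\begin{lemma}\label{lem:complete}
If $Q$ is feasible, then $\G_Q$ has size $K$ and is PA-bisimilar to $\G$.
\end{lemma}
\begin{proof}
The polytope $Q$ has $r$ vertices, which gives the size. Relate each state to its copy, in both directions. A mixed action with mean in $\conv(A\cup\set0)$ is matched in the other game by one with the same mean. Any other mixed action belongs to $\G_Q$ and has mean $\mu x$, with $\mu>0$ and $x\in Q\setminus A\subseteq Z$. We match it by the row $0$ of $\G$, whose outcome is always $0$. By Eq.~\ref{eq:cert}, player \ptwo\ can produce the outcome $0$ against $\mu x$ as well. \qed
\end{proof}

For the other direction we have only values at our disposal. For a vector $k$ of payoffs on the coordinates, put
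\[
v(k)=\max_{x\in\conv(A\cup\set0)}\ \min_W\ k\cdot Wx.
\]
The row $0$ shows that $v\geq0$. We write $k=(X,g)$, where the $j$th column of the $r\times r$ matrix $X$ holds the payoffs on the $j$th block of tags, and $g$ holds all other payoffs. So the payoffs of $x$ against $T_1,\dots,T_r$ form the vector $x\tr X$. Let $\B$ be the set of the other $N+c-r$ columns, whose payoffs depend only on $g$, and define
\[
\Gamma(x)=\set{g\mid g\cdot Wx\geq1\mbox{ for all }W\in\B}.
\]

The matrix $X$ can force player \pone\ to use any prescribed mean. Let $x,y\in\dist_r$, with all entries of $y$ positive. An \emph{$(x,y)$-matrix} is a matrix $X=\one\one\tr+Y$, where $Y$ has rank $r-1$, $x\tr Y=0$ and $Yy=0$. Such a matrix always exists.

\begin{lemma}\label{lem:force}
Let $X$ be an $(x,y)$-matrix.
\begin{enumerate}
\item Let $R$ be invertible, with $\one\tr R=\one\tr$ and $y=Ry'$ for a positive $y'\in\dist_r$. If $|x'|\leq1$, then $(x')\tr XR\geq\one\tr$ iff $x'=x$.
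\item We have $v(X,g)\geq1$ iff $x\in A$ and $g\in\Gamma(x)$.
\item The polyhedron $\Gamma(x)$ is nonempty iff $x\notin Z$. In that case it has interior points, and none of its defining inequalities is redundant.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The average of the entries of $(x')\tr XR$ with weights $y'$ is $(x')\tr Xy=|x'|\leq1$. If all entries are at least $1$, they all equal $1$ and $|x'|=1$. Then $(x')\tr YR=0$, so $x'=x$. The converse follows from $x\tr X=\one\tr$.

(2) Apply (1) with $R$ the identity.

(3) By separation, $\Gamma(x)$ is nonempty iff $0\notin\conv\set{Wx\mid W\in\B}$. No $T_j$ can take part in a convex combination equal to $0$, so this means $x\notin Z$. If $g\in\Gamma(x)$, then $2g$ is an interior point. Lowering $g$ far enough on the block of $T_j$ violates the inequality of $T_j$ only. Lowering or raising $g$ on the private coordinates of a pair of maps violates the inequality of either chosen member, and no other. \qed
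\end{proof}

In the next three lemmas, $\G'$ is an arbitrary PGS of size at most $K$ that is one-step equivalent to $\G$. For each of its joint actions $(a,b)$ we define an outcome $M(a,b)$, by writing the probability of moving from $s_0'$ to a state labelled $\L(u)$ as $\rho_u+\varepsilon M(a,b)_u$. The tag entries of $M(a,b)$ are nonnegative. By one-step equivalence,
\begin{equation}\label{eq:same}
\mbox{the matrix game }\bigl(k\cdot M(a,b)\bigr)_{a,b}\mbox{ has value }v(k)\mbox{ for every }k.
\end{equation}
We first show that $\G'$ cannot afford extra rows.

\begin{lemma}\label{lem:count}
$\G'$ has at least $|S|$ states, at least $N$ columns, and at most $r+1$ rows.
\end{lemma}
\begin{proof}
We show that every label of $\G$ occurs in $\G'$. The label of $s_0$ is that of $s_0'$. If $u$ is $\bot$ or a certificate coordinate, then the row $0$ reaches $u$ with a fixed positive probability, so the indicator of $\L(u)$ has positive value. For a tag $u$ it suffices to show that $v$ depends on $k_u$, and by symmetry we may assume that $k_u$ is an entry of $X$. Take $x\in A^\circ$, an $(x,y)$-matrix $X$ and $g\in\Gamma(x)$. Then $v(X,g)\geq1$, and $x$ is the only mean that guarantees $1$. All entries of $x$ are positive, so lowering any entry of $X$ brings the value below $1$.

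Next, choose payoffs $g_0$ on the certificate coordinates such that $g_0\cdot C_bx\geq1$ for all $b$. Fix $j\leq N$. Extend $g_0$ by the payoff $0$ on the $j$th block of tags and $L>0$ on all other tags. The value is $0$, because of the column $T_j$. So in $\G'$ some mixed column $\sigma_L$ holds every row to at most $0$. Let $\sigma$ be a limit point of $\sigma_L$ as $L\to\infty$. Since tag entries are nonnegative, the columns in the support of $\sigma$ have no positive tag entry outside block $j$, in any row. For the same reason $g_0\cdot M(a,\sigma)\leq0$ for all $a$.

One of these columns has a positive entry in block $j$. Otherwise $\sigma$ would hold every row to at most $0$ when $g_0$ is extended by $1$ on all tags, whereas $x$ guarantees $1$ in $\G$. Different $j$ give different columns, so there are at least $N$ of them. Finally $(r+2)N>(r+1)(N+c)$, so the size bound excludes $r+2$ or more rows. \qed
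\end{proof}

We now recover the rows of $\G'$ from the function $v$, using two classical theorems. Write $\gamma(H)=\one\tr\adj(H)\one$, so that $\det(H+\one\one\tr)=\det H+\gamma(H)$. By the theorem of Shapley and Snow~\cite{SS50}, a matrix game with value $v\neq0$ has a nonsingular square submatrix $H$ with $v\,\gamma(H)=\det H$. By the theorem of Frobenius and Dieudonn\'e~\cite{Die49}, an invertible linear map on real $r\times r$ matrices that sends singular matrices to singular matrices has the form $X\mapsto PXR$ or $X\mapsto PX\tr R$, with $P$ and $R$ invertible. We also use the following fact:
\begin{equation}\label{eq:shift}
\mbox{if }\det(X+E)=\det X\mbox{ for all }X,\mbox{ then }E=0.
\end{equation}
To see it, bring $E$ to the form $\mathrm{diag}(1,\dots,1,0,\dots,0)$ by row and column operations, and choose $X$ so that $X+E$ is the identity.

\begin{lemma}\label{lem:rows}
$\G'$ has exactly $r+1$ rows, and one of them has outcome $0$ against every column. There is a set $J$ of $r$ columns such that, for all $k=(X,g)$, the payoffs of the other rows against $J$ form the matrix $PXR$. Here $P$ and $R$ are fixed invertible matrices, and the rows of $P$ and the columns of $R$ lie in $\dist_r$.
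\end{lemma}
\begin{proof}
Take $x\in A^\circ$, an $(x,y)$-matrix $X_0$ and an interior point $g_0$ of $\Gamma(x)$. The matrix $X_0$ is invertible: $X_0w=0$ gives $|w|=x\tr X_0w=0$, so $Yw=0$, and the only multiple of $y$ with sum $0$ is $0$. For $X$ near $X_0$ put $\nu=1/(\one\tr X^{-1}\one)$, which is close to $1$. The vector $\nu(X\tr)^{-1}\one$ has sum $1$ and is close to $x$, so it lies in $A$. It guarantees $\nu$ against all columns if $g$ is near $g_0$. The vector $\nu X^{-1}\one$ has sum $1$ and is close to $y$. As a mixture of $T_1,\dots,T_r$, it holds every row to at most $\nu$. Thus, on a nonempty open set of payoffs,
\[
v(X,g)=\det X/\gamma(X)>0.
\]

Apply the Shapley--Snow theorem to $\G'$ at each point of this set. There are finitely many submatrices, and finitely many proper algebraic sets cannot cover an open set. So for some sets $I$ of rows and $J$ of columns, the square matrix $H(k)=(k\cdot M(a,b))_{a\in I,b\in J}$ satisfies $\det H\not\equiv0$ and
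\begin{equation}\label{eq:identity}
\det H\cdot\gamma(X)=\det X\cdot\gamma(H)
\end{equation}
as polynomials in $k$. The polynomial $\det X$ is irreducible, and $\gamma(X)$ is nonzero and of smaller degree. Hence $\det X$ divides $\det H$. Call a row \emph{tagged} if one of its outcomes has a positive tag entry. Since $\det H$ has degree at least $r$ in $X$, at least $r$ rows in $I$ are tagged.

Let $g_1$ be any payoff vector on the certificate coordinates, and extend it by $-L$ on all tags. As $v\geq0$, some mixed row of $\G'$ guarantees $0$. A limit point $\pi$ of these mixed rows as $L\to\infty$ uses only untagged rows, and satisfies $g_1\cdot M(\pi,b)\geq0$ for all $b$. By Lemma~\ref{lem:count}, there are therefore exactly $r$ tagged rows and one untagged row. Since $g_1$ was arbitrary, all outcomes of the untagged row are $0$. This row is not in $I$, because $\det H\not\equiv0$. So $|I|=|J|=r$.

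Comparing degrees in Eq.~\ref{eq:identity}, we get $\det H=\mu\det X$ and $\gamma(H)=\mu\gamma(X)$ for a constant $\mu\neq0$. Write $H=\Phi(X)+\Psi(g)$ with $\Phi,\Psi$ linear. Then $\det\Phi(X)=\mu\det X$. By Eq.~\ref{eq:shift}, $\Phi$ is injective and hence bijective, and a second use of Eq.~\ref{eq:shift} gives $\Psi=0$. Moreover,
\[
\det(\Phi(X)+\one\one\tr)=\mu\det(X+\one\one\tr)=\det(\Phi(X)+\Phi(\one\one\tr)),
\]
so a third use gives $\Phi(\one\one\tr)=\one\one\tr$. By the Frobenius--Dieudonn\'e theorem, $H=PXR$ or $H=PX\tr R$. In both cases $(P\one)(\one\tr R)=\one\one\tr$, so after rescaling $P\one=\one$ and $\one\tr R=\one\tr$. The products $P_{ai}R_{jb}$ are tag entries of $M(a,b)$, and thus nonnegative. Summing over $j$ or over $i$ shows that $P$ and $R$ are nonnegative.

It remains to exclude $H=PX\tr R$. Let $R_1$ be the first column of $R$. Choose $x\in A^\circ$ different from $R_1$, and a vector $w$ with $w\cdot x=1$ and $w\cdot R_1=0$. For $X=w\one\tr$ and $g\in\Gamma(x)$ we have $v(X,g)\geq1$. But the first column of $PX\tr R$ is zero, so the value in $\G'$ would be at most $0$. This contradicts Eq.~\ref{eq:same}. \qed
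\end{proof}

The rows of $P$ give a candidate simplex. We show that the size bound leaves player \ptwo\ no spare column with which to punish its points outside $A\cup O$.

\begin{lemma}\label{lem:sound}
The convex hull $Q$ of the rows of $P$ is feasible, and $\G'$ has size exactly $K$. The entries of $P$ lie in the field generated by the probabilities of $\G'$.
\end{lemma}
\begin{proof}
The last claim follows from $P_{ai}=\sum_jP_{ai}R_{jb}$, which is a sum of tag entries. Identify the tagged rows of $\G'$ with the rows of $P$, and the remaining row with $0$. Since $P$ is invertible, each column of $\G'$ extends to a linear map $W'$ on $\Real^r$, and mixed rows act through their means in $\conv(Q\cup\set0)$.

Let $y=R\one/r$. This vector is positive, because $R$ is nonnegative and has no zero row. For each $x\in\dist_r$ choose an $(x,y)$-matrix $X_x$, and put
\[
\Gamma'(x)=\set{g\mid(X_x,g)\cdot W'x\geq1\mbox{ for all columns }W'\notin J}.
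\]
By Lemma~\ref{lem:force}(1), the value of $(X_x,g)$ in $\G'$ is at least $1$ iff $x\in Q$ and $g\in\Gamma'(x)$. With Lemma~\ref{lem:force}(2) and Eq.~\ref{eq:same} we obtain
\begin{equation}\label{eq:compare}
x\in A\mbox{ and }g\in\Gamma(x)\quad\mbox{iff}\quad x\in Q\mbox{ and }g\in\Gamma'(x).
\end{equation}

Let $x\in A^\circ$. Then $\Gamma(x)$ is nonempty, so $x\in Q$ and $\Gamma'(x)=\Gamma(x)$. In particular $A\subseteq Q$. Every system that describes a full-dimensional polyhedron contains a positive multiple of each inequality of an irredundant description~\cite[Chap.~8]{Sch86}. By Lemma~\ref{lem:force}(3), $\G'$ thus has at least $|\B|$ columns outside $J$. By Lemmas~\ref{lem:count} and~\ref{lem:rows}, the size bound allows at most $N+c-r=|\B|$ of them. So the size is exactly $K$. Writing $W'_g$ for the part of $W'$ on the coordinates of $g$, we also get a bijection $W\mapsto W'$ from $\B$ to the columns outside $J$ such that $W'_gx$ is a positive multiple of $Wx$.

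This bijection may depend on $x$. For a fixed bijection, however, the linear dependence of $W'_gx$ and $Wx$ for all $W\in\B$ is a system of homogeneous polynomial equations in $x$. Finitely many such systems cover $A^\circ$. So for one bijection that occurs, the equations hold on all of $\Real^r$. As $W$ is injective, $W^{-1}W'_g$ is then a well-defined linear map with every nonzero vector as an eigenvector. Hence $W'_g=\mu_WW$ for a constant $\mu_W$. Evaluating at a point where the bijection occurs shows $\mu_W>0$.

Finally, let $x\in Q\setminus A$ and suppose $x\notin O$. Then $x\notin Z$, so there is $g\in\Gamma(x)$. Since $g\cdot W'_gx\geq\mu_W>0$ for all $W\in\B$, we have $Lg\in\Gamma'(x)$ for large $L$. This contradicts Eq.~\ref{eq:compare}. \qed
\end{proof}

Combining these lemmas gives our main result.

\begin{theorem}\label{thm:min}
For two-player PGSs, $\textsc{Min}(\approx)$ is $\exists\forall\Real$-hard for every intermediate equivalence $\approx$. It is $\exists\forall\Real$-complete for PA-simulation equivalence, PA-bisimilarity, game simulation equivalence and game bisimilarity.
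\end{theorem}
\begin{proof}
If the box sentence is true, Lemmas~\ref{lem:nested} and~\ref{lem:complete} give a PGS of size $K$ that is PA-bisimilar to $\G$. Conversely, a PGS $\G'\approx\G$ of size at most $K$ is one-step equivalent to $\G$, so Lemmas~\ref{lem:sound} and~\ref{lem:nested} give a witness. Hardness follows from Lemma~\ref{lem:box}.

For membership we may assume that $K$ is less than the size of $\G$. There are then polynomially many choices for the numbers of states and actions of $\G'$. For each choice, quantify existentially over the labels and probabilities of $\G'$, and express $\G'\approx\G$ by Lemma~\ref{lem:upper}. The disjunction of these sentences, written on disjoint variables, has an $\exists\forall$ prenex form. \qed
\end{proof}

The reduction keeps track of the field of definition, which has further consequences.

\begin{theorem}\label{thm:arith}
Let $\approx$ be an intermediate equivalence on two-player PGSs.
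\begin{enumerate}
\item Deciding whether an integer polynomial in several variables has a rational zero reduces to $\textsc{Min}_\Rat(\approx)$.
\item For every real algebraic number $\alpha$ there is a rational PGS $\G$ such that the probabilities of every smallest $\G'\approx\G$ generate a field containing $\alpha$.
\item Some rational PGS has uncountably many pairwise non-isomorphic smallest equivalent PGSs.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) By Lemmas~\ref{lem:nested}, \ref{lem:complete} and~\ref{lem:sound}, a rational $\G'\approx\G$ of size at most $K$ exists iff the box sentence has a rational witness. We confine the unknowns to a box by a variant of a device of R.~M.~Robinson. Given $p(\xi)$ of degree $h$, let $\tilde p(\xi,w)=w^hp(\xi/w)$ be its homogenisation. Consider the equations $\tilde p(\xi,w)=0$ and $w^2+2u^2=1$, with all variables in $[-1,1]$. A rational solution has $w\neq0$, since $\sqrt2$ is irrational, so it yields a rational zero of $p$. Conversely, let $\zeta$ be a rational zero of $p$. Rational points are dense on the ellipse, so we can choose one with $w$ so small that $\xi=w\zeta$ lies in the box. After rescaling, these equations form a box sentence with $m=0$.

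(2) Add a rational to $\alpha$ to obtain $\alpha'\in(\frac13,\frac23)$. The minimal polynomial of $\alpha'$ and a rational isolating interval give a box sentence whose only witness is $\alpha'$. Every smallest $\G'$ has size at most $K$, so Lemmas~\ref{lem:sound} and~\ref{lem:nested} apply to it.

(3) Take $n=1$ and a sentence for which every $\theta\in[\frac13,\frac23]$ is a witness. Each $\theta$ gives an equivalent PGS of size $K$, which is smallest by Lemma~\ref{lem:sound}. It has $\varepsilon/(3\theta)$ among its finitely many probabilities. \qed
\end{proof}

\paragraph{Remark.}
In positive instances the small game has $|S|$ states, $r+1$ rows and $N+c$ columns, and no equivalent game has fewer states. Theorem~\ref{thm:min} therefore also holds when separate bounds on these three numbers are given in unary, or when size is measured by the number $|S|^2\cdot|\A|$ of stored probabilities. The hardness comes from the actions, and it makes no claim about minimising the number of states alone.

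\section{Deciding PA-Simulation for Coalitions}
\label{sec:many}

The model of~\cite{ZP10} has any finite number of players, each with his own randomised strategy. Both~\cite{ZP10} and~\cite{ZP12} work with two sides, and state that their results extend to more players. If each side shares its randomness, it acts as one player and Theorem~\ref{thm:check} applies. Here we consider independent randomisation. For a coalition of $p$ players with $q$ opponents, we read Eq.~\ref{eq:step} with $\pi,\pi'$ ranging over $p$-tuples and $\sigma,\sigma'$ over $q$-tuples of mixed actions, and we extend $\delta$ multilinearly.

\begin{theorem}\label{thm:many}
For fixed $p$ and $q$, deciding $s\sqsubseteq t$ in a rational PGS with independently randomising players has the following complexity. Each entry other than $\mathrm P$ denotes completeness.
\[
\begin{array}{c|ccc}
 &\ q=0\ &\ q=1\ &\ q\geq2\ \\\hline
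p=0\ &\mathrm P&\mathrm P&\Pi_2\Real\\
p=1\ &\mathrm P&\forall\Real&\Pi_4\Real\\
p\geq2\ &\Pi_2\Real&\Pi_2\Real&\Pi_4\Real
\end{array}
\]
\end{theorem}
\begin{proof}
If $p+q\leq1$, convexity allows the universal quantifier, if there is one, to be restricted to deterministic actions. The step condition becomes a set of linear programs, and at most $|S|^2$ refinements reach the fixpoint, as in~\cite{ZHEJ08}. The case $p=q=1$ is Theorem~\ref{thm:check}.

In general the step condition has the prefix $\forall\exists\forall\exists$, with the weight function in the last block. If $p=0$, the first two blocks disappear. If $q\leq1$, the third block becomes a finite conjunction, as in Lemma~\ref{lem:upper}. The chain in that lemma adds only an outer existential block to a positive Boolean combination of violations. This proves the upper bounds.

Extra players can be given a single action, so it remains to prove hardness for $(p,q)=(1,2)$, $(2,0)$ and $(0,2)$. Take a sentence from Lemma~\ref{lem:normal} with $\ell=4$. For $j\leq3$, replace $\xi_j$ by $x_j\in\dist_{n+1}$, using the surjection $\xi_{ji}=\min(1,nx_{ji})$. Move $\xi_j$ to the last block, together with a copy of $x_j$ and variables $e_{ji}\in[0,1]$. There the surjection is described, in terms of the copy, by $nx_{ji}=\xi_{ji}+ne_{ji}$ and $(1-\xi_{ji})e_{ji}=0$. If the last block now has $h$ variables, write them as $hz_1,\dots,hz_h$, where $z\in\dist_{2h}$ is subject to $z_i+z_{h+i}=1/h$. After homogenising by $|z|=1$, the sentence reads
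\[
\forall x_1\ \exists x_2\ \forall x_3\ \exists z:\quad L_1z=x_1,\ \ L_2z=x_2,\ \ L_3z=x_3,\ \ F(z,z)=0,
\]
where the $L_j$ are linear and $F$ is bilinear and vector-valued.

At $s$, the coalition player chooses the mixed action $x_1$, and his opponents choose $z$ and $z'$. At $t$, he chooses $x_2$, the first opponent chooses $x_3$, and the second has no influence. Let the expected outcomes at $s$ and $t$ be
\[
(L_1z-x_1,\ L_2z,\ L_3z,\ z-z',\ F(z,z'))\qquad\mbox{and}\qquad(0,\ x_2,\ x_3,\ 0,\ 0).
\]
Both are affine in each mixed action, so they are realised by their values on deterministic actions. They are equal iff $z'=z$ and $z$ satisfies the matrix of the sentence. Hence $s\sqsubseteq t$ iff the sentence is true.

For $\ell=2$ the same rewriting gives $\forall x_1\exists z:L_1z=x_1,\ F(z,z)=0$. For a coalition of two players without opponents, take the outcomes $(x_1,0,0)$ at $s$ and $(L_1z,z-z',F(z,z'))$ at $t$. For two opponents and an empty coalition, exchange $s$ and $t$. \qed
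\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For two-player probabilistic game structures, deciding PA-simulation is $\forall\Real$-complete, and minimising the number of transitions modulo PA-simulation equivalence is $\exists\forall\Real$-complete. The lower bound for minimisation applies to every equivalence between PA-bisimilarity and one-step equivalence. Since a smallest game may need irrational probabilities, it cannot in general be obtained by merging states and deleting actions.

Our reductions use unboundedly many actions and propositions, and we leave open the complexity of minimisation when these are bounded. We also leave open how well the minimum size can be approximated, and whether minimisation for one player against two independent opponents is complete for $\Sigma_5\Real$.

\end{document}
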